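# An infeasible-interior-point method for the Cartesian $P_*(\kappa)$-LCP over symmetric cones with $\widetilde O\big(\sqrt{1+\kappa}\,n^{2.51}\log\varepsilon^{-1}\big)$ expected arithmetic complexity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a randomized infeasible-interior-point method for the symmetric cone linear complementarity problem (SCLCP) with the Cartesian $P_*(\kappa)$-property. Let $n$ and $r$ be the dimension and rank of the Jordan algebra, and suppose that the starting point dominates a solution. For every fixed $\gamma>0$, the method reduces the gap and the residual by a factor $\varepsilon$ in an expected $\widetilde O(\sqrt{1+\kappa}\,n^{5/2}r^{\gamma}\log\varepsilon^{-1})$ real arithmetic operations. Here $\widetilde O$ hides a power of $\log(n(1+\kappa)\log\varepsilon^{-1})$ that depends on $\gamma$. With classical matrix multiplication, $n^{5/2}$ becomes $n^3$. The whole run then costs as much as $\widetilde O(\sqrt{1+\kappa}\,r^\gamma\log\varepsilon^{-1})$ dense Newton systems, compared with $O((1+\kappa)^2r\log\varepsilon^{-1})$ for the method of Sayadi Shahraki, Mansouri and Zangiabadi. Neither the value of $\kappa$ nor the interior-point condition is needed.

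**KEYWORDS** Infeasible-interior-point method; linear complementarity problem; symmetric cone; $P_*(\kappa)$-property; arithmetic complexity

## 1. Introduction

The cost of an interior-point method (IPM) depends on the number of Newton systems and on the work spent on each. Both were already studied by Karmarkar [1] for linear programming. Primal-dual IPMs were carried over to symmetric cones by Nesterov and Todd [2]. For non-monotone complementarity problems, research has concentrated on the number of systems.

Kojima et al. [3] defined $P_*(\kappa)$-matrices, and Luo and Xiu [4] defined their Cartesian counterpart over symmetric cones. From a well-centred feasible point, Wang and Lesaja [5] solve the Cartesian $P_*(\kappa)$-SCLCP in $O((1+\kappa)\sqrt r\log(r/\varepsilon))$ iterations. For infeasible starts, Sayadi Shahraki et al. [6, Theorem 4.15] give the bound $O(\sqrt{\mathrm{cond}(G)}(1+\kappa)^2r\log\varepsilon^{-1})$, where $\mathrm{cond}(G)\ge1$ depends on the search direction. The recent infeasible method of Lee and Yun [7] for the nonnegative orthant has the same factor $(1+\kappa)^2n$.

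The closest earlier result is due to Ma, Végh and Vladu [8]. For the orthant, they reduce the gap by a constant factor with $O(\min\{(1+\kappa)\sqrt n,\ \sqrt{1+\kappa}\,n^{9/8}\})$ Newton systems. In a different direction, E.-Nagy and Végh [9] reduce $\kappa$ itself by row scaling.

For monotone problems, successive systems can share work. Partial updating saves a factor $\sqrt n$ for linear programming and monotone LCPs [1,10]. Its refinements reach the current matrix multiplication time for linear programs [11] and for tall dense semidefinite programs [12]. These techniques rely on the fact that a constant relative error in the scaling is harmless. When $\kappa>0$, the inverse of the scaled Newton matrix can have norm of order $\sqrt\kappa$ [8], and that perturbation argument fails.

We show that the saving is nevertheless available for the Cartesian $P_*(\kappa)$-SCLCP, together with square-root dependence on $\kappa$. Suppose that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, where $2<\omega\le3$. From a starting point that dominates a solution, and for any fixed $\gamma>0$, our method has expected cost

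$$\widetilde O\Big(\sqrt{1+\kappa}\;n^\omega\,r^{\gamma+\max\{0,\,5/2-\omega\}}\log\varepsilon^{-1}\Big).$$

For $\omega\ge5/2$, this improves on the cost of the systems in [6] by a factor $(1+\kappa)^{3/2}r^{1-\gamma}$, up to logarithms. For the orthant it gives $\sqrt{1+\kappa}\,n^{2.51}$. Solving the systems of [8] separately with $\omega=2.38$ gives $\min\{(1+\kappa)n^{2.88},\sqrt{1+\kappa}\,n^{3.505}\}$.

The main new step is Lemma 4.9. It shows that a Newton matrix which is $k=O(\sqrt r)$ iterations old remains a good preconditioner, apart from a correction of rank $\widetilde O(k^2n/r)$. The handicap enters this rank only logarithmically. Unlike the method of [6], ours takes short steps.

Several ingredients are borrowed. The artificial problem is a block version of the one in [3]. Lemma 4.1 is a block form of an estimate in [3,8], and the use of a norm adapted to the Newton matrix follows [8], although our norm is different. The linear algebra combines the randomized range finder [13] with recursive preconditioning as in [14]. Random rounding of quadratic inequalities appears in [15]. Lemma 4.4 resembles the solvability criteria for Riccati equations in [16], and Lemma 4.7 rests on a standard spectral factorization [17].

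Section 2 collects the background and Section 3 states the algorithm. Section 4 contains the analysis, ending with the main result, Theorem 4.11. Section 5 discusses its scope.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebras and matrix computations

Let $\mathcal J$ be a Euclidean Jordan algebra with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\mathbf{Tr}(x\circ y)$. Put $L(x)y=x\circ y$ and $Q(x)=2L(x)^2-L(x^2)$. For a matrix, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Frobenius norm. For a real number, $a^+=\max\{a,0\}$.

**Proposition 2.1 (see [2,18]):** *Let $x,y\in\operatorname{int}\mathcal K$.*

1. *$Q(x)$ is positive definite and maps $\operatorname{int}\mathcal K$ onto itself. Moreover, $Q(x^t)=Q(x)^t$, $Q(Q(x)y)=Q(x)Q(y)Q(x)$ and $(Q(x)y)^{-1}=Q(x^{-1})y^{-1}$.*
2. *There is $w\in\operatorname{int}\mathcal K$ with $Q(w)x=y$.*
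3. *If $v\in\mathcal J$ has eigenvalues $\lambda_i$, then $L(v)$ and $Q(v)$ act on the associated Peirce space $\mathcal J_{ij}$ as $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$, respectively.*
4. *If $\mathcal J$ is simple, of dimension $n$ and rank $r$, then $L(v)$ has trace $(n/r)\mathbf{Tr}(v)$.*

**Lemma 2.2:** *If $\mathcal J$ is simple and $v\in\operatorname{int}\mathcal K$, then $|\log Q(v)|^2\le(n/r)\|v-v^{-1}\|^2$.*

***Proof*:** We have $(\log\lambda_i+\log\lambda_j)^2\le2\log^2\lambda_i+2\log^2\lambda_j$. Hence $|\log Q(v)|^2$ is at most the trace of $4L((\log v)^2)$, which equals $4(n/r)\|\log v\|^2$. Now use $2|\log\lambda|\le|\lambda-\lambda^{-1}|$. □

We count exact real arithmetic operations, comparisons, square roots and standard Gaussian samples at unit cost. Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Any $\omega\in[2.38,3]$ is allowed [19]. An inverse or a generalized inverse then also costs $O(n^\omega)$ [20]. Multiplying an $n\times n$ matrix by $m\le n$ columns costs $O(n^2m^{\omega-2})$.

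Simple algebras are given in their standard orthonormal coordinates. Then $x^{-1}$, the matrices $Q(x)^{\pm1}$, and a factor $R$ with $RR^T=Q(x)^{-1}$ can be formed in $O(n^2)$ operations. For Hermitian matrices, take $Ry=lyl^*$, where $x^{-1}=ll^*$ is a Cholesky factorization. For Lorentz cones the formulas are explicit, and the exceptional algebra has fixed dimension.

**Lemma 2.3 (Theorem 10.5 in [13], with oversampling 2):** *Let $X$ be a real $n\times n$ matrix, let $2\le m\le n-2$, and let $\Xi$ be an $n\times(m+2)$ standard Gaussian matrix. The orthogonal projector $\Pi$ onto the range of $X\Xi$ satisfies*

$$\mathbb E|(I-\Pi)X|\le\sqrt{m+1}\Big(\sum_{j>m}\sigma_j(X)^2\Big)^{1/2}\le n\,\sigma_{m+1}(X).$$

### 2.2. The Cartesian $P_*(\kappa)$-SCLCP and an infeasible path

Let $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_N$, where $\mathcal J_\nu$ has dimension $n_\nu$ and rank $r_\nu$. Put $n=\sum n_\nu$ and $r=\sum r_\nu$. Given the matrix of a linear map $\mathcal A$ and $q\in\mathcal J$, the problem is

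$$x\in\mathcal K,\qquad s=\mathcal Ax+q\in\mathcal K,\qquad\langle x,s\rangle=0.\tag{1}$$

We assume the Cartesian $P_*(\kappa)$-property for some $\kappa\ge0$:

$$\sum_\nu\langle u_\nu,(\mathcal Au)_\nu\rangle+4\kappa\sum_\nu\langle u_\nu,(\mathcal Au)_\nu\rangle^+\ge0\qquad\text{for all }u.\tag{2}$$

This property passes to $cP^T\mathcal AP$ for $c>0$ and block diagonal $P$. It is also preserved when a block is split, so we take every $\mathcal J_\nu$ to be simple.

**Assumption A:** Problem (1) has a solution $(x^*,s^*)$, and a number $\zeta>0$ with $\zeta e-x^*\in\mathcal K$ is given.

Corollary 4.13 removes the need to know $\zeta$. Put $x^0=\zeta e$ and $\zeta'=1+\|\mathcal Ax^0+q\|$, and define

$$w_\nu=1+\frac{rn_\nu}{nr_\nu},\qquad s^0_\nu=\zeta'w_\nu e_\nu,\qquad\mu^0=\zeta\zeta',\qquad\rho^0=s^0-\mathcal Ax^0-q.$$

Then $\rho^0\in\mathcal K$ and $\langle x^0,s^0\rangle=2r\mu^0$. Each block receives its own infeasibility parameter $\varphi_\nu$:

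$$s_\nu=(\mathcal Ax+q)_\nu+\varphi_\nu\rho^0_\nu,\qquad\sigma_\nu=\mu^0+\langle\rho^0_\nu,x^0_\nu-x_\nu\rangle.\tag{3}$$

Write (3) as $(s,\sigma)=\bar{\mathcal A}z+\bar q$, where $z=(x,\varphi)$. This is an SCLCP over $\bar{\mathcal K}=\mathcal K\times\mathbb R^N_+$, of dimension $\bar n=n+N\le2n$.

The added coupling is skew-symmetric within each pair $(x_\nu,\varphi_\nu)$. So $\bar{\mathcal A}$ satisfies (2) for these pairs, and hence for the $2N$ simple blocks. We give the new blocks weight $1$. Then all blocks satisfy

$$w_\nu\ge1,\qquad\frac{n_\nu}{r_\nu w_\nu}\le\frac nr,\qquad\vartheta:=\sum_{\nu=1}^{2N}w_\nu r_\nu=2r+N\le3r.\tag{4}$$

Let $F(z)=-\sum w_\nu\log\det z_\nu$. Its derivatives have blocks $F'(z)_\nu=-w_\nu z_\nu^{-1}$ and $F''(z)_\nu=w_\nu Q(z_\nu)^{-1}$. Define

$$\|u\|_z=\|F''(z)^{1/2}u\|,\qquad\|g\|_z^*=\|F''(z)^{-1/2}g\|,\qquad\delta(z,\mu)=\Big\|\frac{\bar{\mathcal A}z+\bar q}{\mu}+F'(z)\Big\|_z^*.$$

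We have $\|z\|_z=\|F'(z)\|_z^*=\sqrt\vartheta$. The point $z^0=(x^0,1,\dots,1)$ satisfies $\delta(z^0,\mu^0)=0$.

**Lemma 2.4:** *Let $z\in\operatorname{int}\bar{\mathcal K}$ and $\delta(z,\mu)\le1/2$. Then $s\in\operatorname{int}\mathcal K$ and $\langle x,s\rangle\le4r\mu$. Under Assumption A,*

$$\|s-\mathcal Ax-q\|\le4r(1+4\kappa)\frac{\mu}{\mu^0}\|\rho^0\|.$$

***Proof*:** With $\bar s=(s,\sigma)$, we have

$$\delta(z,\mu)^2=\sum_\nu w_\nu\big\|Q(z_\nu^{1/2})\bar s_\nu/(\mu w_\nu)-e_\nu\big\|^2.$$

Thus $\bar s$ is interior. Also $\langle z,\bar s\rangle\le\mu(\vartheta+\sqrt\vartheta/2)\le4r\mu$.

Put $u=x-x^*$. Since $\langle\rho^0_\nu,x^0_\nu-x^*_\nu\rangle\ge0$, for $\nu\le N$ we get

$$\langle u_\nu,(\mathcal Au)_\nu\rangle=\langle u_\nu,s_\nu-s_\nu^*\rangle-\varphi_\nu\langle\rho^0_\nu,u_\nu\rangle\le\langle x_\nu,s_\nu\rangle+\varphi_\nu\sigma_\nu-\mu^0\varphi_\nu.$$

Now (2) gives $\mu^0\sum\varphi_\nu\le(1+4\kappa)\langle z,\bar s\rangle$, and (3) gives the residual bound. □

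## 3. Algorithm

The algorithm works with a guess $\chi\ge64$, which we call *admissible* if $\chi\ge64\sqrt{1+\kappa}$. The guess determines the parameters

$$\begin{gathered}\beta=\frac1{150\chi},\qquad\theta=\frac{\beta}{4\sqrt\vartheta},\qquad t_*=\Big\lceil\frac1\theta\log\frac{\chi^2r}{\varepsilon}\Big\rceil,\\ U=(n\chi)^3,\qquad p=\lceil\log_2(8t_*U^4)\rceil,\qquad\eta=(8U)^{-p-1}.\end{gathered}\tag{5}$$

At iteration $t$, the barrier parameter and the Newton matrix are

$$\mu^t=(1-\theta)^t\mu^0,\qquad J_t=\bar{\mathcal A}+\mu^tF''(z^t).$$

Let $\|\cdot\|_{(t)}$ be the operator norm induced by $\|\cdot\|^*_{z^t}$. A linear map $S_t$ is an *accurate solver* if $\|I-J_tS_t\|_{(t)}\le\eta$.

Most solvers are built from an earlier solver $S=S_{t'}$, where $0<t-t'\le k$, as follows.

**Procedure Update$(t,t',k)$**

1. Put $m=\lceil10^7p^2k^2n/r\rceil$. If $m+2>\bar n$, return $S_t=J_t^{-1}$.
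2. Let $T=I-J_tS$. Compute $V=T^pR\,\Xi$, where $RR^T=F''(z^t)$ and $\Xi$ is a fresh $\bar n\times(m+2)$ standard Gaussian matrix.
3. Compute $W=J_tSV$ and $L=(W^TGW)^-W^TG$, where $G=F''(z^t)^{-1}$ and the superscript $-$ denotes a generalized inverse.
4. With $l=\lceil\log_2\eta^{-1}\rceil$, return the map $S_t$ defined by
$$S'=S\Big(\sum_{i=0}^{p-1}T^i+VLT^p\Big),\qquad S_t=S'\sum_{i=0}^{l-1}(I-J_tS')^i.\tag{6}$$

The matrices of $T$, $S'$ and $S_t$ are never formed in Steps 2–4. We store $J_t$, $V$ and $L$, and evaluate (6) by calls to $S$.

**Algorithm 1**

*Input:* $\varepsilon\in(0,1/2]$, the number $\zeta$, and an integer $h\ge1$.

0. Set $\chi=64$ and $b=\lfloor\vartheta^{1/(2h)}\rfloor$.
1. Compute the parameters (5). Start from $z^0$ and perform Steps 2 and 3 for $t=0,\dots,t_*$.
2. If $b^h$ divides $t$, compute $S_t=J_t^{-1}$. Otherwise, let $k$ be the smallest of $b,b^2,\dots,b^h$ that does not divide $t$, and call Update$(t,k\lfloor t/k\rfloor,k)$.
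3. Starting from $z=z^t$, apply the corrector
$$z\leftarrow z-S_t\big(\bar{\mathcal A}z+\bar q+\mu^tF'(z)\big)\tag{7}$$
$\lceil\log_2(8\chi)\rceil$ times, and call the result $z^{t+1}$. If $\|z-z^t\|_{z^t}>1/2$ at any point, go to Step 5.
4. Obtain $(x,s)$ from $z^{t_*+1}$ by (3). Stop if
$$\delta(z^{t_*+1},\mu^{t_*})\le\tfrac12,\qquad\langle x,s\rangle\le\varepsilon\langle x^0,s^0\rangle,\qquad\|s-\mathcal Ax-q\|\le\varepsilon\|\rho^0\|.$$
5. Double $\chi$ and return to Step 1.

**Remark 1:** The test in Step 3 keeps the iterates interior. By Lemma 4.1 below, every $J_t$ is therefore invertible, whether or not $\chi$ is admissible.

## 4. Complexity analysis

Until Section 4.1, $\chi$ is admissible. The letter $M$ denotes a real $\bar n\times\bar n$ matrix satisfying (2), and $J=M+I$. For a matrix $Y$ with $\bar n$ rows, $Y_\nu$ consists of the rows in block $\nu$. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

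**Lemma 4.1:** *Let $D$ be real and block diagonal, with $D+D^T\succ0$. Then $M+D$ is invertible. If $D+D^T\succeq I$, then $\|(M+D)^{-1}\|\le\chi/27$. If in addition $D$ is diagonal, then changing one diagonal entry by a real number $c$ multiplies $|\det(M+D)|$ by at most $1+2|c|$.*

***Proof*:** Let $D+D^T\succeq I$ and $(M+D)u=g$. Then

$$\langle u_\nu,(Mu)_\nu\rangle\le\|u_\nu\|\|g_\nu\|-\tfrac12\|u_\nu\|^2\le\tfrac12\|g_\nu\|^2.$$

By (2), $0\le\|u\|\|g\|-\frac12\|u\|^2+2\kappa\|g\|^2$. Hence

$$\|u\|\le(1+\sqrt{1+4\kappa})\|g\|\le\tfrac4{\sqrt3}\sqrt{1+\kappa}\,\|g\|\le\tfrac{\chi}{27}\|g\|.$$

Multiplying $M+D$ by a positive scalar gives invertibility in general.

Changing the $i$th diagonal entry by $c$ multiplies the determinant by $1+c((M+D)^{-1})_{ii}$. This factor is nonzero for all $c>-1/2$, so $0\le((M+D)^{-1})_{ii}\le2$. □

The next two lemmas extend this estimate from vectors to matrices.

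**Lemma 4.2:** *Let $Y,Z$ be real matrices of the same size, let $\xi$ be a standard Gaussian vector, and let $j\in\{1,2\}$. Then $\mathbb E\|Y\xi\|\ge\sqrt{2/\pi}\,|Y|$ and*

$$\mathbb E\Big[\big(\|Z\xi\|-\tfrac12\|Y\xi\|\big)^+\Big]^j\le21\,\frac{|Z|^{j+1}}{|Y|}.$$

***Proof*:** For $X\ne0$, the variable $\|X\xi\|^2/|X|^2$ is a convex combination of squared standard Gaussians. Jensen's inequality gives the first claim. It also bounds $\mathbb E\|X\xi\|^i/|X|^i$ by $1$ for $i=1,2$, by $3$ for $i=3,4$, and by $15$ for $i=6$.

Put $a=|Y|$. If $|Z|\ge a/8$, the second claim follows from $\mathbb E\|Z\xi\|^j\le|Z|^j$. So let $|Z|<a/8$. After rotating $\xi$, we may assume that $Y$ has orthogonal columns with norms $\sigma_1\ge\sigma_2\ge\cdots$.

Suppose that $\sigma_1\ge a/2$. Let $g$ be $Z\xi$ with the contribution of $\xi_1$ removed. Then

$$\|Z\xi\|-\tfrac12\|Y\xi\|\le\|g\|-\tfrac a8|\xi_1|.$$

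Given $g$, the right side is positive with probability at most $7\|g\|/a$. The required expectation is thus at most $7\,\mathbb E\|g\|^{j+1}/a\le21|Z|^{j+1}/a$.

Suppose that $\sigma_1<a/2$. By concavity, $\log(1+2t\sigma_i^2)\ge(4\sigma_i^2/a^2)\log(1+ta^2/2)$ for $t\ge0$. Therefore

$$\mathbb E\|Y\xi\|^{-2}=\int_0^\infty\prod_i(1+2t\sigma_i^2)^{-1/2}dt\le\int_0^\infty(1+ta^2/2)^{-2}dt=\frac2{a^2}.$$

The variable to be estimated is at most $2\|Z\xi\|^{j+1}/\|Y\xi\|$. By the Cauchy–Schwarz inequality, its mean is at most $2\sqrt{30}\,|Z|^{j+1}/a$. □

**Lemma 4.3:** *If real matrices satisfy $J^TY=B+Z$, then for $j\in\{1,2\}$,*

$$|Y|\le\chi\bigg(|B|+\Big(\sum_\nu\frac{|Z_\nu|^{j+1}}{|Y_\nu|}\Big)^{1/j}\bigg).$$

***Proof*:** Fix $\xi$, and put $y=Y\xi$ and $c_\nu=(\|Z_\nu\xi\|-\frac12\|y_\nu\|)^+$. We can write $Z_\nu\xi=E_\nu y_\nu+g_\nu$ with $\|E_\nu\|\le1/2$ and $\|g_\nu\|=c_\nu$. Let $E$ be block diagonal with blocks $E_\nu$. Then $(M+I-E^T)^Ty=B\xi+g$, and Lemma 4.1 yields

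$$\|Y\xi\|\le\frac\chi{27}\Big(\|B\xi\|+\big(\textstyle\sum_\nu c_\nu^j\big)^{1/j}\Big).$$

Take expectations over a standard Gaussian $\xi$. The claim follows from Lemma 4.2, Jensen's inequality and $21\sqrt{\pi/2}<27$. □

We first use the case $j=1$ to analyse the corrector.

**Lemma 4.4:** *There is a norm $\|\cdot\|_J$ with the following properties.*

1. *$\|g\|\le\|g\|_J\le\chi\|g\|$ and $\|u\|\le\|Ju\|_J$ for all $g,u$.*
2. *If $\|g_\nu\|\le\|u_\nu\|\|u'_\nu\|$ for every $\nu$, then $\|g\|_J\le4\|Ju\|_J\|Ju'\|_J$.*

***Proof*:** For real matrices $Y$ with $\bar n$ rows and any number of columns, put

$$\Psi(Y)=\inf_{J^TY=B+Z}\Big(|B|+\sum_\nu\frac{|Z_\nu|^2}{|Y_\nu|}\Big),\qquad[g]=\sup_{Y\ne0}\frac{\sum_\nu\|g_\nu\||Y_\nu|}{\Psi(Y)}.$$

By Lemma 4.3, $|Y|\le\chi\Psi(Y)$. So $[\cdot]$ is a norm and $[g]\le\chi\|g\|$. Define $\|g\|_J=\max\{[g],\|g\|\}$.

For $y=J^{-T}u$ we have $\Psi(y)\le\|u\|$. Hence $\|u\|^2=\langle y,Ju\rangle\le[Ju]\,\|u\|$, which proves part 1.

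For part 2, fix $Y$ and $u\ne0$, and put $\Theta=\sum\|u_\nu\|^2|Y_\nu|$. Define $y$ by $(J^Ty)_\nu=|Y_\nu|u_\nu$, so that $\langle y,Ju\rangle=\Theta$. For $c>0$, append the columns $cy$, $0$ and $cJ^Ty$ to $Y$, $B$ and $Z$, respectively. This shows that $\widehat Y=(Y,cy)$ satisfies $\Psi(\widehat Y)\le\Psi(Y)+c^2\Theta$. Consequently,

$$c\,\Theta\le\sum_\nu\|(Ju)_\nu\||\widehat Y_\nu|\le[Ju]\big(\Psi(Y)+c^2\Theta\big).$$

The choice $c=1/(2[Ju])$ gives $\Theta\le4[Ju]^2\Psi(Y)$. The same estimate holds for $u'$, so the Cauchy–Schwarz inequality gives $[g]\le4[Ju][Ju']$. Finally, $\|g\|\le\|u\|\|u'\|\le[Ju][Ju']$. □

**Lemma 4.5:** *If $\delta(z^t,\mu^t)\le\beta$ and $S_t$ is accurate, then Step 3 is completed. Moreover, $\delta(z^{t+1},\mu^t)\le\beta/4$ and $\delta(z^{t+1},\mu^{t+1})\le\beta$.*

***Proof*:** Put $P=F''(z^t)^{-1/2}$ and $M=P\bar{\mathcal A}P/\mu^t$. For $z=z^t+Pu$, let

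$$g(u)=P\big((\bar{\mathcal A}z+\bar q)/\mu^t+F'(z)\big).$$

Its derivative is $J+\Delta(u)$, where $\Delta(u)$ has blocks $Q(e_\nu+u_\nu/\sqrt{w_\nu})^{-1}-I$. For $\|u\|\le1/5$, these blocks have norm at most $(1-\|u_\nu\|)^{-2}-1\le3\|u_\nu\|$.

Let $u^0=0,u^1,\dots$ correspond to the iterates (7). Put $g^i=g(u^i)$ and $d^i=u^{i+1}-u^i$. Then

$$Jd^i=-(I-E)g^i,\qquad E=P(I-J_tS_t)P^{-1}.$$

Since $\|E\|\le\eta\le1/(4\chi)$, we have $\|Eg^i\|_J\le\frac14\|g^i\|_J$ and $\|Jd^i\|_J\le\frac54\|g^i\|_J$.

We claim that $\|g^i\|_J\le2^{-i}/150$. This holds for $i=0$, because $\chi\beta=1/150$. If it holds up to $i$, then every $u$ on the segment from $u^i$ to $u^{i+1}$ satisfies $\|u\|\le\|Ju\|_J\le1/60$. Also,

$$g^{i+1}=Eg^i+\int_0^1\Delta(u^i+\tau d^i)\,d^i\,d\tau.$$

Lemma 4.4 gives

$$\|g^{i+1}\|_J\le\Big(\frac14+12\cdot\frac1{60}\cdot\frac54\Big)\|g^i\|_J=\frac12\|g^i\|_J,$$

which proves the claim.

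Thus the test in Step 3 never triggers, and the last $g^i$ has norm at most $\beta/8$. Passing to the local norm at $z^{t+1}$ costs a factor of at most $61/60$, so $\delta(z^{t+1},\mu^t)\le\beta/4$. Finally,

$$\delta(z^{t+1},\mu^{t+1})\le\frac{\beta/4+\theta\sqrt\vartheta}{1-\theta}\le\beta.\qquad\square$$

We turn to the solvers. The case $j=2$ of Lemma 4.3 shows that blocks which move far tolerate large *complex* perturbations of their scaling.

**Lemma 4.6:** *Let $Ju=a$ and $\chi\|a\|\le k$. There are numbers $\Omega_\nu\in[1/(12\chi),1/2]$ such that*

$$\sum_\nu\frac{\|u_\nu\|^2}{\Omega_\nu}\le52k^2,\tag{8}$$

*and such that every complex block diagonal $\Delta$ with $\|\Delta_\nu\|\le\Omega_\nu$ for all $\nu$ satisfies*

$$\|(J+\Delta)^{-1}\|\le12\chi.\tag{9}$$

***Proof*:** If $u=0$, take $\Omega_\nu=1/(12\chi)$ and use Lemma 4.1. So let $u\ne0$.

Let $\mathcal G$ be the set of real positive semidefinite matrices $G=YY^T$ of trace one. For $\alpha=(\alpha_\nu)\ge0$, let $\mathcal G(\alpha)$ consist of those $G\in\mathcal G$ with

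$$\sum_\nu\big(|(J^TY)_\nu|^2-\alpha_\nu^2|Y_\nu|^2\big)^+\le(4\chi)^{-2}.$$

The squared norms here are linear in $G$, so $\mathcal G(\alpha)$ is closed and convex.

Put $\varrho=1/(4\chi|J|)$. For $G\in\mathcal G$, define

$$c_\nu=(|Y_\nu|^2+\varrho^2n_\nu)^{1/2},\qquad\Theta=\sum_\nu\|u_\nu\|^{3/2}c_\nu^{1/2},\qquad\alpha_\nu(G)=\frac{\Theta}{25k^2}\Big(\frac{\|u_\nu\|}{c_\nu}\Big)^{1/2}.$$

The map $G\mapsto\alpha(G)$ is continuous. With $\Gamma=(\sum\alpha_\nu^3c_\nu^2)^{1/2}$, substitution gives

$$\sum_\nu\frac{\|u_\nu\|^2}{\alpha_\nu}=25k^2,\qquad\sum_\nu\alpha_\nu c_\nu\|u_\nu\|=5k\Gamma.\tag{10}$$

We show that $\mathcal G(\alpha(G))$ is empty for some $G$. Otherwise, Kakutani's fixed point theorem gives $G=YY^T\in\mathcal G(\alpha(G))$. We can then write $J^TY=B+Z$ with $|Z_\nu|\le\alpha_\nu|Y_\nu|$ and $|B|\le1/(4\chi)$.

Define $y$ by $(J^Ty)_\nu=\alpha_\nu c_\nu u_\nu/\|u_\nu\|$, taking this to be zero if $u_\nu=0$. Set

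$$\widehat Y=(Y,\varrho I,y),\qquad\widehat B=(B,\varrho J^T,0),\qquad\widehat Z=(Z,0,J^Ty).$$

Then $J^T\widehat Y=\widehat B+\widehat Z$. Moreover, $|\widehat B|\le1/(2\chi)$, $|\widehat Y_\nu|\ge c_\nu$ and $|\widehat Z_\nu|\le\sqrt2\,\alpha_\nu c_\nu$. Lemma 4.3 with $j=2$ gives

$$|\widehat Y|\le\tfrac12+2\chi\Gamma.$$

On the other hand, (10) gives

$$5k\Gamma=\langle J^Ty,u\rangle=\langle y,a\rangle\le k|\widehat Y|/\chi.$$

Together these imply $|\widehat Y|\le5/6$, contradicting $|Y|=1$.

Now fix $\alpha=\alpha(G)$ with $\mathcal G(\alpha)$ empty. Suppose that $\|\Delta_\nu\|\le\alpha_\nu/2$. Let $y$ be a complex unit vector and put $g=(J+\Delta)^Ty$. Then

$$\|(J^Ty)_\nu\|^2\le2\|g_\nu\|^2+\alpha_\nu^2\|y_\nu\|^2.$$

Taking $Y=(\operatorname{Re}y,\operatorname{Im}y)$, we obtain $2\|g\|^2>(4\chi)^{-2}$. Hence the smallest singular value of $J+\Delta$ is at least $1/(6\chi)$.

It follows that $\Omega_\nu=\min\{1/2,\ \alpha_\nu/2+1/(12\chi)\}$ satisfies (9). Inequality (8) follows from (10) and $\|u\|\le k$. □

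The next lemma converts a determinant bound into a low-rank decomposition. The symbol $\oint$ denotes the mean over the circle $|\tau|=4$.

**Lemma 4.7:** *Let $T$ be real, let $0<\varrho\le1$, and suppose that*

$$\oint\log\det\big((I-\tau T)^*(I-\tau T)+\varrho I\big)\le m_0.$$

*Then $T=T_0+T_1$, where $\operatorname{rank}T_1\le2m_0$ and $\|T_0^i\|\le\sqrt{2/\varrho}\;2^{-i}$ for all $i\ge1$.*

***Proof*:** Put $X=4T$. By Brouwer's theorem, the equation

$$H=(1+\varrho)I+X^T(I-H^{-1})X$$

has a symmetric solution with $(1+\varrho)I\preceq H\preceq(1+\varrho)I+X^TX$. For $|\tau|=4$, expansion gives

$$(I-\tau T)^*(I-\tau T)+\varrho I=(I-\tau H^{-1}T)^*H(I-\tau H^{-1}T).$$

Jensen's formula gives $\oint\log|\det(I-\tau H^{-1}T)|\ge0$. Hence $\log\det H\le m_0$, and at most $2m_0$ eigenvalues of $H$ exceed $2$.

Let $\Pi$ be the spectral projector for the remaining eigenvalues, and put $W=I-H^{-1}$. Then $(\varrho/2)I\preceq W\preceq I$, and

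$$(X\Pi)^TW(X\Pi)\preceq\Pi(H-I)\Pi=\Pi HW\Pi\preceq2W.$$

Thus $T_0=T\Pi$ has norm at most $\sqrt2/4<1/2$ in the inner product defined by $W$. Take $T_1=T(I-\Pi)$. □

**Lemma 4.8:** *Let numbers $\Omega_\nu\in(0,1/2]$ satisfy (9), and write $\Omega_i=\Omega_\nu$ for each coordinate $i$ in block $\nu$. Let $D_0,D_1$ be positive diagonal matrices with $|\log(D_j)_{ii}|\le d_i$ for $j=0,1$. Put $\Sigma=\sum_id_i^2/\Omega_i$. Then $T=I-(M+D_1)(M+D_0)^{-1}$ can be written as $T_0+T_1$, where*

$$\operatorname{rank}T_1\le6+71000\,\Sigma\log\chi,\qquad\|T_0^i\|\le70\,\bar n\chi\,2^{-i}\quad(i\ge1).$$

***Proof*:** At most $8\Sigma$ coordinates have $d_i>1/4$. At these coordinates, replace the entries of $D_0,D_1$ by $1$, and $d_i$ by $0$. Since $T=(D_0-D_1)(M+D_0)^{-1}$, this changes $T$ by a matrix of rank at most $16\Sigma$. We may therefore assume $d_i\le1/4$, and add $16\Sigma$ to the rank at the end.

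Put

$$\Delta(\tau)=(1-\tau)D_0+\tau D_1-I,\qquad J(\tau)=J+\Delta(\tau)=(I-\tau T)(M+D_0).$$

Then $|\Delta_{ii}(\tau)|\le2d_i(1+2|\tau|)$. Let $R=8\log(1+12\chi)$, so that $4<R\le16\log\chi$. Let $\mathcal I=\{i:6Rd_i>\Omega_i\}$. Then

$$\sum_{i\in\mathcal I}d_i\le6R\Sigma.\tag{11}$$

For $\mathcal S\subseteq\mathcal I$, obtain $X_{\mathcal S}(\tau)$ from $J(\tau)$ by replacing $\Delta_{ii}(\tau)$ by $1$ for $i\in\mathcal S$ and by $0$ for $i\in\mathcal I\setminus\mathcal S$. By (9), $\|X_\emptyset(\tau)^{-1}\|\le12\chi$ for $|\tau|\le R$.

Put $\varrho=1/(144\chi^2\bar n)$. Let $\mathcal P(X)$ be the vector of maximal minors of the matrix obtained by stacking $X$ on $\sqrt\varrho\,I$. It is affine in each entry of $X$. By the Cauchy–Binet formula,

$$\|\mathcal P(X)\|^2=\det(X^*X+\varrho I).$$

Consider the vector function

$$f_{\mathcal S}(\tau)=\frac{\mathcal P(X_{\mathcal S}(\tau))}{\det X_\emptyset(\tau)},$$

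which is analytic near the disc $|\tau|\le R$. We bound it in two ways.

The matrix $X_{\mathcal S}X_\emptyset^{-1}$ differs from $I$ by a matrix of rank at most $|\mathcal S|$ and norm at most $12\chi$. So at most $|\mathcal S|$ of its singular values exceed $1$. Since $\varrho\|X_\emptyset^{-1}\|^2\le1/\bar n$, on the whole disc we have

$$\|f_{\mathcal S}(\tau)\|\le2(1+12\chi)^{|\mathcal S|}.$$

For real $\tau\in[-R,R]$, the matrix $X_{\mathcal S}-M$ is real diagonal with entries at least $1/2$. Lemma 4.1 then gives

$$\|f_{\mathcal S}(\tau)\|=\Big|\frac{\det X_{\mathcal S}}{\det X_\emptyset}\Big|\det\big(I+\varrho X_{\mathcal S}^{-T}X_{\mathcal S}^{-1}\big)^{1/2}\le2\cdot3^{|\mathcal S|}.$$

Apply the maximum principle to the subharmonic function $\log\|f_{\mathcal S}\|$ on each half-disc. The harmonic measure of the semicircle at $\tau$ is

$$\frac2\pi\Big|\arg\frac{R+\tau}{R-\tau}\Big|\le\frac{2|\tau|}R.$$

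By the choice of $R$, for $|\tau|=4$ we obtain $\|f_{\mathcal S}(\tau)\|\le2\cdot3^{|\mathcal S|}\exp|\mathcal S|\le2\cdot9^{|\mathcal S|}$.

Because $\mathcal P$ is affine in each entry,

$$\mathcal P(J(\tau))=\sum_{\mathcal S\subseteq\mathcal I}\ \prod_{i\in\mathcal S}\Delta_{ii}(\tau)\prod_{i\in\mathcal I\setminus\mathcal S}\big(1-\Delta_{ii}(\tau)\big)\ \mathcal P(X_{\mathcal S}(\tau)).$$

On $|\tau|=4$ we have $|\Delta_{ii}(\tau)|\le18d_i$. Therefore

$$\|\mathcal P(J(\tau))\|\le2\,|\det X_\emptyset(\tau)|\exp\Big(180\sum_{i\in\mathcal I}d_i\Big).\tag{12}$$

The function $\log|\det X_\emptyset(\tau)|$ is harmonic, so its mean is its value at $0$. By Lemma 4.1, that value is at most $\log|\det(M+D_0)|+4\sum_{\mathcal I}d_i$. Define

$$H(\tau)=(I-\tau T)^*(I-\tau T)+\varrho(M+D_0)^{-T}(M+D_0)^{-1}.$$

Since $\det H(\tau)=\|\mathcal P(J(\tau))\|^2/\det(M+D_0)^2$, inequality (12) gives

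$$\oint\log\det H(\tau)\le2+368\sum_{i\in\mathcal I}d_i.$$

For $|\tau|=4$ and every vector $g$,

$$\|g\|\le\|(I-\tau T)g\|+4\|(M+D_0)^{-1}g\|,$$

because $\|D_0-D_1\|\le1$. Hence $H(\tau)\succeq(\varrho/17)I$. With $\varrho'=\varrho/(17\bar n)$, it follows that

$$(I-\tau T)^*(I-\tau T)+\varrho'I\preceq(1+1/\bar n)H(\tau).$$

By (11), Lemma 4.7 applies with $\varrho'$ and $m_0=3+2208R\Sigma$. Finally, $\sqrt{2/\varrho'}\le70\bar n\chi$ and $2m_0+16\Sigma\le6+71000\,\Sigma\log\chi$. □

We can now compare two Newton matrices along the path.

**Lemma 4.9:** *Let $0<t-t'\le k\le\sqrt\vartheta$. Suppose that $\delta(z^{t'},\mu^{t'})\le\beta$ and $\delta(z^t,\mu^t)\le\beta$. Put $C=J_tJ_{t'}^{-1}$. Then:*

1. *$\|C^{\pm1}\|_{(t)}\le U$, and $\|X\|_{(t)}\le U\|X\|_{(t')}$ for every $X$;*
2. *$(I-C)^p$ is within $U2^{-p}$, in the norm $\|\cdot\|_{(t)}$, of a matrix of rank at most $10^7p^2k^2n/r$.*

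***Proof*:** Choose $y\in\operatorname{int}\bar{\mathcal K}$ with $Q(y)(z^{t'})^{-1}=z^t$, and put $v=Q(y^{-1/2})z^t$. Then $Q(y^{-1/2})z^{t'}=v^{-1}$. Set

$$P=F''(y)^{-1/2},\qquad M=P\bar{\mathcal A}P/\mu^{t'},\qquad\lambda=\mu^t/\mu^{t'}\ge1-k\theta.$$

Proposition 2.1 gives

$$\begin{aligned}PJ_{t'}P/\mu^{t'}&=M+D_0,&D_0&=Q(v),\\PJ_tP/\mu^{t'}&=M+D_1,&D_1&=\lambda Q(v)^{-1}.\end{aligned}$$

In suitable orthonormal bases of the blocks, both $D_0$ and $D_1$ are diagonal.

Let $u=P^{-1}(z^t-z^{t'})$, so that $u_\nu=\sqrt{w_\nu}(v_\nu-v_\nu^{-1})$. The eigenvalues of $v^{\pm1}$ are at most $1+\|u\|$. The vector $\hat v$ with blocks $\sqrt{w_\nu}v_\nu^{-1}$ has norm at most $\sqrt\vartheta+\|u\|$.

For $i\in\{t',t\}$, put $g^i=(\bar{\mathcal A}z^i+\bar q)/\mu^i+F'(z^i)$. Then $\|Pg^i\|\le(1+\|u\|)\beta$. Subtracting the two defining equations yields

$$Ju=a:=\lambda Pg^t-Pg^{t'}-(1-\lambda)\hat v.$$

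Consequently,

$$\|a\|\le2\beta(1+\|u\|)+k\theta(\sqrt\vartheta+\|u\|)\le\tfrac94\beta(k+\|u\|).$$

Since $\|u\|\le\chi\|a\|$ and $\chi\beta=1/150$, we get $\|u\|\le\chi\|a\|\le k$.

Take $\Omega_\nu$ from Lemma 4.6, and put $d_i=|\log(D_0)_{ii}|+|\log\lambda|$. By Lemma 2.2 and (4),

$$|\log Q(v_\nu)|^2\le(n/r)\|u_\nu\|^2.$$

Together with (8) and $|\log\lambda|\le2k\theta$, this gives

$$\Sigma\le104k^2\frac nr+2\bar n(2k\theta)^2\cdot12\chi\le105k^2\frac nr.$$

Lemma 4.8 now gives $P(I-C)P^{-1}=T_0+T_1$, with $\operatorname{rank}T_1\le10^7k^2(n/r)\log\chi$. The matrix $(T_0+T_1)^p-T_0^p$ has rank at most $p\operatorname{rank}T_1$, and $\log\chi\le p$.

It remains to compare norms. The norms $\|g\|^*_{z^t}$ and $\|g\|^*_{z^{t'}}$ are within a factor $1+k$ of $\|Pg\|$, and $(1+k)^2\le8n$. Hence

$$\|X\|_{(t)}\le64n^2\|X\|_{(t')},\qquad\|P^{-1}T_0^pP\|_{(t)}\le1120\,n^2\chi\,2^{-p}.$$

The entries of $D_0,D_1$ lie in $[1/(16n),8n]$. Applying Lemma 4.1 to $8n(M+D_j)$ gives $\|(M+D_j)^{-1}\|\le8n\chi$. So $\|C^{\pm1}\|_{(t)}\le8n(1+64n^2\chi)$. Since $\chi\ge64$, all three constants are at most $U$. □

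**Lemma 4.10:** *Under the hypotheses of Lemma 4.9, let $S_{t'}$ be accurate. Then Update$(t,t',k)$ returns an accurate solver with probability at least $1-1/(8t_*)$.*

***Proof*:** We may assume that $m+2\le\bar n$. Norms, singular values and projectors below refer to the inner product of $\|\cdot\|^*_{z^t}$. For this inner product, the columns of $R\,\Xi$ are standard Gaussian vectors.

Write $J_tS=C(I-E)$, where $E=I-J_{t'}S$ and $\|E\|\le U\eta$. Lemma 4.9 gives

$$\|(J_tS)^{\pm1}\|\le2U,\qquad\|T-(I-C)\|\le U^2\eta.$$

Both $T$ and $I-C$ have norm at most $2U$, so

$$\|T^p-(I-C)^p\|\le p(2U)^{p-1}U^2\eta\le2^{-p}.$$

Hence $\sigma_{m+1}(T^p)\le2U2^{-p}$. Let $\Pi_V$ project onto the range of $V$. Lemma 2.3 gives $\mathbb E\|(I-\Pi_V)T^p\|\le4nU2^{-p}$.

The matrix $\Pi_W=WL$ projects onto the range of $W=J_tSV$. By (6), $I-J_tS'=(I-\Pi_W)T^p$. Since $J_tS$ commutes with $T$ and $(I-\Pi_W)J_tS\,\Pi_V=0$,

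$$I-J_tS'=(I-\Pi_W)\,J_tS\,(I-\Pi_V)T^p\,(J_tS)^{-1}.$$

Therefore $\mathbb E\|I-J_tS'\|\le16nU^32^{-p}$. By Markov's inequality, this norm exceeds $1/2$ with probability at most $U^42^{-p}\le1/(8t_*)$. Otherwise, $I-J_tS_t=(I-J_tS')^l$ has norm at most $\eta$. □

### 4.1. Polynomial complexity

Put

$$\mathcal L=\log\frac{(1+\kappa)r}{\varepsilon},\qquad\Lambda=\log\big(4n(1+\kappa)\log\varepsilon^{-1}\big).$$

**Theorem 4.11:** *Let $\mathcal A$ have the Cartesian $P_*(\kappa)$-property, let Assumption A hold, and let $0<\varepsilon\le1/2$. Fix an integer $h\ge1$. With probability one, Algorithm 1 stops with $x,s\in\operatorname{int}\mathcal K$ satisfying*

$$\langle x,s\rangle\le\varepsilon\langle x^0,s^0\rangle,\qquad\|s-\mathcal Ax-q\|\le\varepsilon\|s^0-\mathcal Ax^0-q\|.$$

*The expected number of iterations is $O(\sqrt{(1+\kappa)r}\,\mathcal L)$. In the model of Section 2.1, the expected total number of operations is*

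$$O\Big(\sqrt{1+\kappa}\;n^\omega\,r^{\frac1{2h}+(\frac52-\omega)^+}\,\Lambda^{3h+1}\mathcal L\Big).\tag{13}$$

*The implied constants depend only on $h$ and on the matrix multiplication algorithm.*

***Proof*:** Any output is correct by Step 4 and Lemma 2.4.

Consider one run, that is, one value of $\chi$, and suppose that $\chi$ is admissible. Every call of Update has $k\le b^h\le\sqrt\vartheta$. As long as the preceding solvers are accurate, Lemma 4.5 maintains $\delta(z^t,\mu^t)\le\beta$, and Lemma 4.10 applies to the next call. There are at most $t_*$ calls, so all solvers are accurate with probability at least $7/8$. In that event the run stops in Step 4. This follows from Lemmas 2.4 and 4.5, because $\mu^{t_*}\le\varepsilon\mu^0/(\chi^2r)$ and $4(1+4\kappa)\le\chi^2$.

Next we bound the cost of a run for any $\chi$. Divide its iterations into cycles of length $b^h$. Since $b^h\ge2^{-h}\sqrt\vartheta$, there are $O(\chi\log(\chi r/\varepsilon))$ cycles.

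In Update$(t,t',k)$, the index $t'$ is divisible by $k$. If $S_{t'}$ was itself built by Update, it therefore used a larger value of $k$. So every solver is at most $h$ updates away from an explicit inverse.

Since $l=O(p^2)$, evaluating (6) takes $O(p^3)$ calls of the preceding solver and $O(p^3)$ products with stored matrices. A solver at depth $j$ is thus applied with $O(p^{3j})$ such products.

Building a solver requires $p+1$ applications of a solver of depth at most $h-1$ to $m+2$ columns. Including the computation of $L$, this costs

$$O\big(p^{3h-2}n^2m^{\omega-2}\big)=O\big(p^{3h}n^\omega(k^2/r)^{\omega-2}\big).$$

The same bound covers direct inversion when $m+2>\bar n$.

A given value of $k$ occurs at most $b^{h+1}/k$ times in a cycle. Since $1\le k\le b^h\le\sqrt{3r}$, these calls together cost

$$O\Big(p^{3h}n^\omega\,b\,(\sqrt r/k)^{5-2\omega}\Big)=O\Big(p^{3h}n^\omega r^{\frac1{2h}+(\frac52-\omega)^+}\Big).$$

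There are $h$ values of $k$. The inversion at the start of a cycle costs $O(n^\omega)$. The correctors of a cycle cost $O(p^{3h+1}\sqrt r\,n^2)$, and $\sqrt r\,n^2\le n^\omega r^{5/2-\omega}$ because $r\le n$. Hence a run costs

$$O\Big(\chi\,n^\omega r^{\frac1{2h}+(\frac52-\omega)^+}p^{3h+1}\log\frac{\chi r}\varepsilon\Big).$$

The first admissible guess $\chi_0$ is less than $128\sqrt{1+\kappa}$, and at this guess $p=O(\Lambda)$. The costs of the runs up to $\chi_0$ sum geometrically to (13). The guess $2^i\chi_0$ is reached with probability at most $8^{-i}$, and its cost is at most $O(2^i(1+i)^{3h+2})$ times (13). Summing over $i$ proves the expected cost bound and almost sure termination.

The same summation applied to $t_*+1=O(\chi\sqrt r\log(\chi r/\varepsilon))$ gives the number of iterations. □

**Corollary 4.12:** *Under the hypotheses of Theorem 4.11, and for every fixed $\gamma>0$, the expected cost can be made*

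$$\widetilde O\big(\sqrt{1+\kappa}\,n^3r^\gamma\log\varepsilon^{-1}\big)$$

*with classical matrix multiplication, and*

$$\widetilde O\big(\sqrt{1+\kappa}\,n^{5/2}r^\gamma\log\varepsilon^{-1}\big)$$

*with fast matrix multiplication.*

***Proof*:** Take $h\ge1/(2\gamma)$, with $\omega=3$ and $\omega=5/2$, respectively. □

The bound in the title is the case $\gamma=0.01$. Finally, we dispense with the input $\zeta$.

**Corollary 4.13:** *Let $\mathcal A$ have the Cartesian $P_*(\kappa)$-property, and let (1) have a solution $(x^*,s^*)$. Put*

$$c=1+\|\mathcal Ae\|+\|q\|,\qquad Z=\max\{\lambda_{\max}(x^*),\ 3r(1+4\kappa)c/\varepsilon\}.$$

*Without knowing $\kappa$ or $Z$, one can find $x,s\in\operatorname{int}\mathcal K$ with $\langle x,s\rangle\le\varepsilon$ and $\|s-\mathcal Ax-q\|\le\varepsilon$. The expected cost is that of Corollary 4.12 with $\varepsilon^{-1}$ replaced by $Z$.*

***Proof*:** For $\zeta=2,4,16,256,\dots$, run Algorithm 1 with accuracy $\zeta^{-4}$, keeping only the first test in Step 4. Stop when the output meets the two required inequalities. Assumption A was used only for the residual test, so Theorem 4.11 bounds the cost for every $\zeta$.

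We have $\mu^0\le c\zeta^2$ and $\|\rho^0\|\le3rc\zeta$. Once $\zeta\ge Z$, Lemma 2.4 bounds the gap by $c\zeta^{-2}\le\varepsilon$ and the residual by $3r(1+4\kappa)c\zeta^{-3}\le\varepsilon$. The values of $\log\zeta$ that are used sum to $O(\log Z)$. □

## 5. Concluding remarks

For the Cartesian $P_*(\kappa)$-SCLCP under Assumption A, Algorithm 1 needs an expected $O(\sqrt{(1+\kappa)r}\,\mathcal L)$ iterations, and its total cost is below that of solving one dense system per iteration. For $\omega\ge5/2$, the factor $(1+\kappa)^2r$ of [6] is in effect replaced by $\sqrt{1+\kappa}\,r^\gamma$, up to logarithms. On the orthant, with $\omega=5/2$, the amortized cost of an iteration is $\widetilde O(n^{2+\gamma})$.

The result is a theoretical one. The constants and the power of $\Lambda$ are large, and we count exact real operations rather than bits. Updating saves work only when $r$ exceeds a suitable power of $\Lambda$. Otherwise one can set $b=1$, which gives a deterministic method with the same iteration bound and $O(n^\omega+n^2\log(2+\kappa))$ operations per iteration. For linear programming itself, the method of [11] is faster. We do not know whether the factor $r^\gamma$ can be removed, or whether the same cost is attainable with long steps in a wide neighbourhood.

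## References

[1] Karmarkar NK. A new polynomial-time algorithm for linear programming. Combinatorica. 1984;4:373–395.

[2] Nesterov YE, Todd MJ. Self-scaled barriers and interior-point methods for convex programming. Math. Oper. Res. 1997;22:1–42.

[3] Kojima M, Megiddo N, Noma T, Yoshise A. A unified approach to interior point algorithms for linear complementarity problems. Vol. 538, Lecture notes in computer science. Springer; 1991.

[4] Luo ZY, Xiu NH. Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. Sci. China Ser. A. 2009;52:1769–1784.

[5] Wang GQ, Lesaja G. Full Nesterov–Todd step feasible interior-point method for the Cartesian $P_*(\kappa)$-SCLCP. Optim. Methods Softw. 2013;28:600–618.

[6] Sayadi Shahraki M, Mansouri H, Zangiabadi M. A predictor-corrector infeasible-interior-point method for the Cartesian $P_*(\kappa)$-LCP over symmetric cones with $O(\sqrt{\mathrm{cond}(G)}(1+\kappa)^2r\log\varepsilon^{-1})$ iteration complexity. Optimization. 2016;65:2293–2308.

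[7] Lee J, Yun S. Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763.

[8] Ma H, Végh LA, Vladu A. Newton steps are faster for linear complementarity problems. arXiv:2611.07815.

[9] E.-Nagy M, Végh LA. Handicap reduction for linear complementarity problems. arXiv:2605.10701.

[10] Kojima M, Mizuno S, Yoshise A. A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. 1989;44:1–26.

[11] Cohen MB, Lee YT, Song Z. Solving linear programs in the current matrix multiplication time. J. ACM. 2021;68:Article 3.

[12] Huang B, Jiang S, Song Z, Tao R, Zhang R. Solving SDP faster: a robust IPM framework and efficient implementation. In: Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science; 2022.

[13] Halko N, Martinsson PG, Tropp JA. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. 2011;53:217–288.

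[14] Spielman DA, Teng SH. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J. Matrix Anal. Appl. 2014;35:835–885.

[15] Nemirovski A, Roos C, Terlaky T. On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. 1999;86:463–473.

[16] Hansson K, Maz'ya VG, Verbitsky IE. Criteria of solvability for multidimensional Riccati equations. Ark. Mat. 1999;37:87–120.

[17] Anderson BDO, Moore JB. Optimal filtering. Prentice-Hall; 1979.

[18] Faraut J, Korányi A. Analysis on symmetric cones. Oxford University Press; 1994.

[19] Coppersmith D, Winograd S. Matrix multiplication via arithmetic progressions. J. Symbolic Comput. 1990;9:251–280.

[20] Ibarra OH, Moran S, Hui R. A generalization of the fast LUP matrix decomposition algorithm and applications. J. Algorithms. 1982;3:45–56.
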